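# SIMULTANEOUS GENERALIZED SCHUR DECOMPOSITION METHODS FOR GENERIC OVERCOMPLETE CANONICAL POLYADIC DECOMPOSITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that compute a Canonical Polyadic Decomposition (CPD) through a Simultaneous Generalized Schur Decomposition (SGSD) assume two factor matrices of full column rank. We show that zero padding can replace this assumption. Let a complex $I\times J\times K$ tensor be a sum of $R$ generic rank-1 terms, where $\max(I,J)\le R<K\lfloor (I+J-R)/2\rfloor$. Then every SGSD of the padded tensor separates the terms into two groups. If moreover $I=J$ and $R\le 2I-4$, then any one SGSD yields the CPD through linear systems and two generalized eigenvalue problems. For $n\times n\times n$ tensors with $n\ge7$, guaranteed separation ends exactly at $R=2n-4$. For square slices and fixed $K\ge3$, the rank range is asymptotically within 3% of the best possible. We do not bound the cost of computing the SGSD itself.

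**Key words.** tensor, canonical polyadic decomposition, simultaneous generalized Schur decomposition, overcomplete decomposition, zero block, elliptic curve.

## 1. Introduction

The SGSD was introduced for computing a partially symmetric CPD in [19] and extended to the unsymmetric case in [6]. It replaces a fitting problem that may have no solution by an optimization over unitary matrices, where the optimum is attained. Sørensen, De Lathauwer, Comon, Icart and Deneire [17] gave a version, SGSD3-CP, in which only two factor matrices must have full column rank. They describe this remaining condition as necessary for the approach. Later Schur-based methods retain it [9]. It restricts the rank to $R\le\min(I,J)$.

We ask what happens when $R$ is larger and the slices are padded with zeros to size $R\times R$. An SGSD still exists. However, every pencil of padded slices is singular, so the eigenvalue argument linking SGSD and CPD in [17] no longer applies. Does the SGSD still reveal the CPD, and up to which rank?

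For generic factor matrices, we show that every SGSD separates the rank-1 terms when

$$\max(I,J)\le R<K\left\lfloor \frac{I+J-R}{2}\right\rfloor. \tag{1.1}$$

If $I+J-R$ is even, the upper bound reads $R<K(I+J)/(K+2)$. For $n\times n$ slices this is $6n/5$ with three slices and $3n/2$ with six slices. For $n\times n\times n$ tensors the range grows from $n$ to $2n-4$.

Overcomplete CPDs can also be computed from auxiliary matrices. The reduction in [5] needs one factor matrix of full column rank, and [7] uses compound matrices. Polynomial-time methods reach generic rank $4n/3$ with at least four slices [10], and $(2-\varepsilon)n$ with sufficiently many slices [11]. Another covers the Kruskal and Lovitz–Petrov conditions [16]. These results do not describe the triangular forms of the tensor itself. Unlike them, the present paper gives no polynomial-time algorithm.

Our main step is to find all zero blocks of a given size in a generic tensor of rank $R$. That low rank forces zero blocks is known [12, Proposition 1.3], and related ideas appear in [3, 8]. Zero blocks of a generic tensor with no rank constraint are studied in [12, 15]. Those results do not apply here, because tensors of rank $R$ lie in a proper subvariety. We instead place the columns of the third factor matrix on an elliptic curve.

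The remainder of this section fixes notation and defines the two decompositions. Section 2 classifies the zero blocks, and section 3 derives the link between SGSD and CPD. Section 4 recovers the factor matrices. Section 5 shows where the approach fails, section 6 treats a partial Hermitian symmetry, and section 7 concludes.

### 1.1. Notation

We work over $\mathbb C$. Transpose, conjugate and conjugate transpose are written $(\cdot)^T$, $(\cdot)^*$ and $(\cdot)^H$. The $r$th column of $\mathbf A$ is $\mathbf a_r$, its Kruskal rank is $k(\mathbf A)$, and $D_k(\mathbf C)$ is the diagonal matrix formed from row $k$ of $\mathbf C$.

For a set of vectors $M$, put $M^\circ=\{\mathbf x:\mathbf x^T\mathbf y=0\text{ for all }\mathbf y\in M\}$. The Grassmannian of $u$-dimensional subspaces of $\mathbb C^I$ is $\mathrm{Gr}(u,I)$. A property is *generic* if it holds outside a proper algebraic subset.

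### 1.2. Canonical Polyadic Decomposition (CPD)

Throughout,

$$\mathcal X=\sum_{r=1}^R\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r\in\mathbb C^{I\times J\times K},\qquad \max(I,J)\le R\le I+J-2.$$

Its slices are $\mathbf X_k=\mathbf AD_k(\mathbf C)\mathbf B^T$. The sum is a CPD if $R$ is minimal.

We use the following classical fact [14]. If two factor matrices of a tensor have full column rank and the third has Kruskal rank at least two, then its CPD is unique and follows from a generalized eigenvalue problem.

### 1.3. Simultaneous Generalized Schur Decomposition (SGSD)

An *SGSD of order $R$* of $\mathcal X$ is a factorization

$$\widehat{\mathbf X}_k:=\begin{bmatrix}\mathbf X_k&\mathbf 0\\ \mathbf 0&\mathbf 0\end{bmatrix}=\mathbf Q\mathbf T_k\mathbf Z^T\in\mathbb C^{R\times R},\qquad k=1,\dots,K,$$

with $\mathbf Q,\mathbf Z$ unitary and all $\mathbf T_k$ upper triangular. One exists: pad $\mathbf A$ and $\mathbf B$ with zero rows, and take their QR and QL factorizations, respectively. The SGSDs correspond to the zeros of the usual cost function

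$$f(\mathbf Q,\mathbf Z)=\sum_k\big\|\mathrm{low}(\mathbf Q^H\widehat{\mathbf X}_k\mathbf Z^*)\big\|_F^2, \tag{1.2}$$

where $\mathrm{low}$ keeps the strictly lower triangular part.

As an exception to our column notation, $\mathbf q_i$ denotes the first $I$ entries of column $i$ of $\mathbf Q$, and $\mathbf z_j$ the first $J$ entries of column $j$ of $\mathbf Z$. Thus

$$\mathbf X_k=\sum_{i\le j}(\mathbf T_k)_{ij}\,\mathbf q_i\mathbf z_j^T. \tag{1.3}$$

A *cut* is an integer $\alpha$ with $R-J<\alpha<I$. The SGSD *separates at $\alpha$* if, for some set $S$ of $\alpha$ indices,

$$\begin{aligned}\mathrm{span}(\mathbf q_1,\dots,\mathbf q_\alpha)&=\mathrm{span}(\mathbf a_r:r\in S),\\ \mathrm{span}(\mathbf z_{\alpha+1},\dots,\mathbf z_R)&=\mathrm{span}(\mathbf b_r:r\notin S).\end{aligned} \tag{1.4}$$

When $I=J=R$, the link in [17, Proposition 2.2] gives (1.4) at every cut.

## 2. Zero blocks of a generic CPD

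A *$u\times v$ zero block* of $\mathcal X$ is a pair $(U,V)\in\mathrm{Gr}(u,I)\times\mathrm{Gr}(v,J)$ such that

$$\mathbf x^T\mathbf X_k\mathbf y=0\qquad\text{for all }\mathbf x\in U,\ \mathbf y\in V\text{ and all }k.$$

In a local chart these are $Kuv$ equations. The block is *nondegenerate* if their Jacobian has full column rank.

Fix $u,v\ge1$ with $u+v=I+J-R$, and put $\alpha=I-u$ and $\beta=J-v$. Then

$$\alpha+\beta=R,\qquad \alpha-v=R-J\ge0,\qquad \beta-u=R-I\ge0. \tag{2.1}$$

If $k(\mathbf A)=I$ and $k(\mathbf B)=J$, every set $S$ of $\alpha$ indices gives a *standard* zero block

$$U=\{\mathbf a_r:r\in S\}^\circ,\qquad V=\{\mathbf b_r:r\notin S\}^\circ.$$

Theorem 2.3 gives a condition under which there are no others. Its proof uses two lemmas.

Let $\Gamma$ be a smooth elliptic curve with structure sheaf $\mathscr O$. We need the following standard facts about vector bundles on $\Gamma$ [13].

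- Riemann–Roch reads $h^0-h^1=\deg$, and $\mathrm{Ext}^1(\mathscr F,\mathscr G)$ is dual to $\mathrm{Hom}(\mathscr G,\mathscr F)$.
- Every bundle has a Harder–Narasimhan (HN) filtration, with semistable quotients of decreasing slope. If all HN slopes of $\mathscr F$ exceed all those of $\mathscr G$, then $\mathrm{Hom}(\mathscr F,\mathscr G)=0$.
- In a family over an irreducible variety, the HN filtrations form a family of subbundles over a dense open subset.

A family $(\mathscr F_y)_{y\in Y}$ over a smooth irreducible variety is *complete* if every Kodaira–Spencer map $\kappa:T_yY\to\mathrm{Ext}^1(\mathscr F_y,\mathscr F_y)$ is onto. The first lemma combines the usual tangent space arguments for HN strata [2] and Brill–Noether loci [1].

**Lemma 2.1.** *Consider a complete family of bundles of rank $v$ and degree $\delta$ on $\Gamma$.*

*(i) Its generic member is semistable.*

*(ii) If $\delta,\eta\ge1$ and $\delta+\eta>v$, then $\{y:h^1(\mathscr F_y)=\eta\}$ has codimension greater than $v\eta$.*

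*Proof.* Let $Y'\subset Y$ be irreducible and locally closed. Shrink it so that it is smooth, $h^0$ is constant on it, and the HN filtrations form a family. Fix $y\in Y'$ and write $\mathscr F=\mathscr F_y$.

The trace pairing identifies $\mathrm{End}(\mathscr F)$ with the dual of $\mathrm{Ext}^1(\mathscr F,\mathscr F)$. Let $\Lambda\subset\mathrm{End}(\mathscr F)$ be the annihilator of $\kappa(T_yY')$. Completeness gives $\operatorname{codim}Y'\ge\dim\Lambda$. The space $\Lambda$ contains two kinds of maps.

(a) It contains all compositions $\mathscr F\to\mathscr F/\mathscr P\to\mathscr P\to\mathscr F$, where $\mathscr P$ is a step of the HN filtration and the outer maps are the natural ones. Indeed, classes in $\kappa(T_yY')$ are represented by cocycles preserving $\mathscr P$, whose products with such a composition have trace zero.

(b) It contains all compositions $\mathscr F\to\mathscr O\to\mathscr F$. Indeed, $h^0$ is constant, so every section $s$ of $\mathscr F$ extends along $Y'$. Hence $\kappa(\xi)s=0$ in $H^1(\mathscr F)$ for $\xi\in T_yY'$.

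For (i), take $Y'$ open, so that $\Lambda=0$. A proper nonzero HN step would give $\mathrm{Hom}(\mathscr F/\mathscr P,\mathscr P)\ne0$ by Riemann–Roch, contradicting (a).

For (ii), take $Y'$ dense in a component of the locus. Let $\mathscr P$ be the HN step containing the nonnegative slopes, and let $\mathscr N=\mathscr F/\mathscr P$. Since $\mathrm{Hom}(\mathscr P,\mathscr N)=0$, duality gives $\mathscr F\cong\mathscr P\oplus\mathscr N$. Put

$$i=\operatorname{rank}\mathscr N,\qquad j=h^1(\mathscr P)=\dim\mathrm{Hom}(\mathscr P,\mathscr O).$$

Because $h^0(\mathscr N)=0$, we have $\deg\mathscr N=j-\eta$, $\deg\mathscr P=\delta+\eta-j$ and $h^0(\mathscr P)=\delta+\eta$. Riemann–Roch shows that the maps of type (a) form a space of dimension at least

$$i(\delta+\eta-j)+(v-i)(\eta-j)=i\delta+v(\eta-j).$$

Every nonzero map $\mathscr P\to\mathscr O$ is onto, since its image has nonnegative degree. The evaluation map $\mathscr P\to\mathscr O^j$ is therefore onto at every point. Composition with it embeds $\mathrm{Hom}(\mathscr O^j,\mathscr P)$ in $\mathrm{End}(\mathscr P)$. By (b), this contributes $j(\delta+\eta)$ dimensions to $\Lambda$.

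The two contributions occupy different blocks of $\mathrm{End}(\mathscr P\oplus\mathscr N)$. Hence

$$\dim\Lambda\ge v\eta+i\delta+j(\delta+\eta-v).$$

Since $\eta\ge1$, the integers $i,j$ are not both zero, and (ii) follows. □

We apply this to the following family. For $\sigma\ge m\ge1$, let $Y_{m,\sigma}$ consist of pairs $(\zeta,\mathbf G)$, where $\zeta$ is a tuple of $\sigma$ distinct points of $\Gamma$, and $\mathbf G\in\mathbb C^{m\times\sigma}$ has rank $m$ and no zero column. Define $\mathscr K=\mathscr K(\zeta,\mathbf G)$ by

$$0\to\mathscr K\to\mathscr O^m\to\mathscr T:=\bigoplus_r\mathbb C_{\zeta_r}\to0,\qquad \phi\mapsto\big(\mathbf g_r^T\phi(\zeta_r)\big)_r. \tag{2.2}$$

This bundle has rank $m$ and degree $-\sigma$.

The family is complete. Near a quotient with distinct support points, the Quot scheme of $\mathscr O^m$ is locally $(\Gamma\times\mathbb P^{m-1})^\sigma$. The tangent space of $Y_{m,\sigma}$ therefore maps onto its tangent space $\mathrm{Hom}(\mathscr K,\mathscr T)$. The Kodaira–Spencer map is the first arrow in the exact sequence

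$$\mathrm{Hom}(\mathscr K,\mathscr T)\to\mathrm{Ext}^1(\mathscr K,\mathscr K)\to\mathrm{Ext}^1(\mathscr K,\mathscr O^m).$$

The last space is dual to $H^0(\mathscr K)^m$, and $H^0(\mathscr K)=\mathrm{Null}(\mathbf G^T)=0$.

Now fix a line bundle $\mathscr L$ of degree $K$ and a basis $s_1,\dots,s_K$ of $H^0(\mathscr L)$. Given distinct points $\zeta_1,\dots,\zeta_R$, identify the fibers of $\mathscr L$ at these points with $\mathbb C$ and set

$$c_{kr}=s_k(\zeta_r). \tag{2.3}$$

For a subspace $W\subset\mathbb C^R$, put $W^+=\sum_kD_k(\mathbf C)W$. If $S$ is the support of $W$, then $W^+\subset\mathbb C^S$. We call $W$ *saturated* if equality holds.

**Lemma 2.2.** *Let $v\le u$ and $R<Kv$. For generic $\zeta\in\Gamma^R$ and $\mathbf C$ given by (2.3), the following hold.*

*(i) For every $w\le R-u$, the unsaturated $W\in\mathrm{Gr}(v,R)$ with $\dim W^+=w$ form a set that is empty or has dimension less than $v(w-v)$.*

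*(ii) For every index set $S$ and $1\le m\le|S|$, the bundle $\mathscr K((\zeta_r)_{r\in S},\mathbf G)$ is semistable for generic $\mathbf G\in\mathbb C^{m\times|S|}$.*

*Proof.* Part (ii) follows from Lemma 2.1(i), since there are finitely many pairs $(S,m)$.

For (i), fix a support $S$ of size $\sigma>w$. Represent $W$ as the row space of $\mathbf G\in\mathbb C^{v\times\sigma}$. Tensor (2.2) with $\mathscr L$. Since $H^1(\mathscr L)=0$, we obtain

$$H^1(\mathscr K\otimes\mathscr L)\cong\mathbb C^S/W^+.$$

The bundles $\mathscr K\otimes\mathscr L$ form a complete family of degree $\delta=Kv-\sigma\ge1$. With $\eta=\sigma-w\ge1$, we have

$$\delta+\eta=Kv-w\ge Kv-R+u>v.$$

By Lemma 2.1(ii), the relevant locus in $Y_{v,\sigma}$ has dimension less than $\sigma+v\sigma-v\eta=\sigma+vw$. Its fiber over a generic point of $\Gamma^\sigma$ is empty or has dimension less than $vw$. Dividing by the free action of $\mathrm{GL}_v$ subtracts $v^2$. There are finitely many pairs $(S,w)$, so a generic $\zeta$ works for all of them. □

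**Theorem 2.3.** *Let $u,v\ge1$ and $u+v=I+J-R$.*

*(i) If $R<K\min(u,v)$ and $\mathbf A,\mathbf B,\mathbf C$ are generic, then every $u\times v$ zero block of $\mathcal X$ is standard and nondegenerate.*

*(ii) If $u=v$ and $R>Ku$, then $\mathcal X$ has infinitely many $u\times u$ zero blocks.*

*Proof.* For (ii), the zero blocks form a nonempty subset of a manifold of dimension $u\alpha+u\beta=uR$. This subset is locally defined by $Ku^2<uR$ equations, so it has positive dimension.

For (i), assume $v\le u$ by symmetry. In the first two steps, $\mathbf C$ is as in Lemma 2.2 and $\mathbf A,\mathbf B$ are generic.

*Step 1: all blocks are standard.* Given a zero block $(U,V)$, put $P=\mathbf A^TU$, $W=\mathbf B^TV$ and $w=\dim W^+$. The block equations say that $P\subset(W^+)^\circ$. In particular, $w\le R-u$.

Containing a prescribed $W$ imposes $v(R-J)$ conditions on $\mathrm{Col}(\mathbf B^T)\in\mathrm{Gr}(J,R)$. Containing a prescribed $P$ imposes $u(R-I)$ conditions on $\mathrm{Col}(\mathbf A^T)$.

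Suppose that $W$ is unsaturated. If $w\le\alpha$, Lemma 2.2 and (2.1) place $W$ in a family of dimension less than $v(R-J)$. A generic $\mathrm{Col}(\mathbf B^T)$ contains no member of this family. If $w>\alpha$, the possible pairs $(P,W)$ form a family of dimension less than

$$v(w-v)+u(R-w-u)=v(R-J)+u(R-I)-(u-v)(w-\alpha).$$

The right-hand side is at most $v(R-J)+u(R-I)$. Hence a generic pair of column spaces contains no such pair.

It follows that $W^+=\mathbb C^S$, where $S$ is the support of $W$. Thus $U$ annihilates $\mathbf a_r$ for $r\in S$, and $V$ annihilates $\mathbf b_r$ for $r\notin S$. Since $k(\mathbf A)=I$ and $k(\mathbf B)=J$, we get $|S|\le\alpha$ and $R-|S|\le\beta$. Both are equalities, so the block is standard.

*Step 2: nondegeneracy.* Let $\mathbf U,\mathbf V$ be basis matrices of the standard block of $S$. Put $\mathbf f_r=\mathbf U^T\mathbf a_r$ and $\mathbf g_r=\mathbf V^T\mathbf b_r$. The variations $\dot{\mathbf f}_r$ for $r\in S$ and $\dot{\mathbf g}_r$ for $r\notin S$ are coordinates on the tangent space of $\mathrm{Gr}(u,I)\times\mathrm{Gr}(v,J)$. The Jacobian sends them to

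$$\sum_{r\in S}\dot{\mathbf f}_r\circ\mathbf g_r\circ\mathbf c_r+\sum_{r\notin S}\mathbf f_r\circ\dot{\mathbf g}_r\circ\mathbf c_r.$$

By (2.3), its transpose is

$$H^0(\mathscr L)^{u\times v}\ni\Phi\longmapsto\Big(\big(\Phi(\zeta_r)\mathbf g_r\big)_{r\in S},\ \big(\mathbf f_r^T\Phi(\zeta_r)\big)_{r\notin S}\Big). \tag{2.4}$$

Let $\mathscr K_1$ and $\mathscr K_2$ be the bundles (2.2) defined by $(\mathbf f_r)_{r\notin S}$ and $(\mathbf g_r)_{r\in S}$. These two matrices are generic, because $\mathbf U$ depends only on the $\mathbf a_r$ with $r\in S$, and $\mathbf V$ only on the $\mathbf b_r$ with $r\notin S$. Both bundles are therefore semistable.

The map (2.4) comes from a surjection of sheaves with kernel $\mathscr K_1\otimes\mathscr K_2\otimes\mathscr L$. The first cohomology of this kernel is dual to $\mathrm{Hom}(\mathscr K_2\otimes\mathscr L,\mathscr K_1^\vee)$. This space vanishes because the slopes satisfy

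$$K-\frac\alpha v>\frac\beta v\ge\frac\beta u.$$

Thus (2.4) is onto and the Jacobian is injective.

*Step 3: generic $\mathbf C$.* Consider all triples $(\mathbf A,\mathbf B,\mathbf C)$ with $k(\mathbf A)=I$ and $k(\mathbf B)=J$ that satisfy the conclusion of (i). This set is constructible, and it is nonempty by Steps 1 and 2. It suffices to show that it is open in the Euclidean topology.

Nondegeneracy of the standard blocks is an open condition. Suppose that triples with nonstandard blocks converge to a triple in the set. By compactness, a subsequence of these blocks converges to a zero block of the limit, which is standard for some $S$. The standard blocks indexed by $S$ converge to the same point. But the injective Jacobian makes the map defining the block equations injective on a fixed neighborhood of this point, for all nearby tensors. This is a contradiction. □

For square blocks, Theorem 2.3 decides every case except $R=Ku$.

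Under the conditions of (i), there is no $(u+1)\times v$ or $u\times(v+1)$ zero block, since it would contain infinitely many $u\times v$ zero blocks. A decomposition with $R-1$ terms would produce such a block. Hence $\mathcal X$ has rank $R$.

## 3. Link between SGSD and overcomplete CPD

We can now extend the link of [17] to padded tensors.

**Theorem 3.1.** *Let $\mathbf A,\mathbf B,\mathbf C$ be generic and let $\alpha$ be a cut with*

$$R<K\min(I-\alpha,\ J-R+\alpha). \tag{3.1}$$

*Then every SGSD of order $R$ separates at $\alpha$. Such a cut exists whenever (1.1) holds.*

*Proof.* Put $u=I-\alpha$ and $v=J-R+\alpha$. The spaces

$$U=\{\mathbf q_1,\dots,\mathbf q_\alpha\}^\circ,\qquad V=\{\mathbf z_{\alpha+1},\dots,\mathbf z_R\}^\circ \tag{3.2}$$

have dimensions at least $u$ and $v$. Every term of (1.3) has $i\le\alpha$ or $j>\alpha$, so $(U,V)$ is a zero block. By Theorem 2.3, its size is exactly $u\times v$ and it is standard. Taking annihilators gives (1.4).

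Under (1.1), the cut $\alpha=I-\lfloor(I+J-R)/2\rfloor$ satisfies (3.1). □

Nondegeneracy makes the separation stable under noise. We measure distances between subspaces by the Frobenius distance between their orthogonal projectors.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, there is a constant $\gamma$, depending on $\mathcal X$, with the following property. Let $(\mathbf Q,\mathbf Z)$ be a global minimizer of (1.2) for $\mathcal X+\mathcal E$. Then any subspaces of dimensions $u$ and $v$ of the two spaces in (3.2) lie within $\gamma\|\mathcal E\|_F$ of a standard block of $\mathcal X$.*

*Proof.* For orthonormal basis matrices, put $\psi(U,V)=(\sum_k\|\mathbf U^T\mathbf X_k\mathbf V\|_F^2)^{1/2}$. Its domain is compact and its zeros are the nondegenerate standard blocks. The distance to these blocks is therefore at most a constant times $\psi$.

An exact SGSD of $\mathcal X$ shows that the minimum of (1.2) is at most $\|\mathcal E\|_F^2$. At a minimizer, discard the strictly lower triangular parts, transform back, and keep the leading $I\times J$ part of each slice. The result has the form (1.3) and is within $2\|\mathcal E\|_F$ of $\mathcal X$. The chosen subspaces form a zero block of it, so $\psi\le2\|\mathcal E\|_F$. □

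Separation also passes from one cut to the next. We use the trisecant lemma [4, Proposition 2.6], applied to rank-1 matrices. It states that $N\le(m-1)(K-1)$ generic rank-1 matrices in $\mathbb C^{m\times K}$ are linearly independent, and that the only rank-1 matrices in their span are their multiples.

**Lemma 3.3.** *Let the factor matrices be generic, and let $(U,V)$ be the standard $u\times v$ block of $S$. If $\alpha\le(v-1)(K-1)$, then every $(u+1)\times(v-1)$ zero block $(U',V')$ with $U\subset U'$ and $V'\subset V$ is the standard block of $S\setminus\{r_0\}$ for some $r_0\in S$. The statement with the first two modes exchanged holds if $\beta\le(u-1)(K-1)$.*

*Proof.* Take $\mathbf x\in U'\setminus U$, and put $\mathbf g_r=\mathbf V^T\mathbf b_r$ for a basis matrix $\mathbf V$ of $V$. The pairs $(\mathbf g_r,\mathbf c_r)$, $r\in S$, are generic. The matrix

$$\sum_{r\in S}(\mathbf x^T\mathbf a_r)\,\mathbf g_r\mathbf c_r^T$$

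is nonzero, because its coefficients are not all zero. It is annihilated by the hyperplane $V'$ of $V$, so it has rank one. By the trisecant lemma, exactly one coefficient is nonzero, say that of $r_0$. Hence $U'$ annihilates $\mathbf a_r$ for $r\in S\setminus\{r_0\}$, and $V'$ annihilates $\mathbf b_{r_0}$. □

## 4. Padded SGSD-CP

In this section and the next, the slices are square. We write

$$I=J=n,\qquad p=R-n,\qquad t=2n-R.$$

Thus $u+v=t$, $\alpha=p+v$ and $\beta=p+u$. We show that one SGSD determines all three factor matrices. The following lemma uses a symmetry constraint of the kind employed in [18].

**Lemma 4.1.** *Let $K\ge2$ and $\mathcal Y=\sum_{r=1}^N\mathbf a_r\circ\mathbf g_r\circ\mathbf c_r$, where the $\mathbf a_r$ are linearly independent and the $(\mathbf g_r,\mathbf c_r)\in\mathbb C^m\times\mathbb C^K$ are generic. If $N\le K\lfloor m/2\rfloor$, then the terms follow from $\mathcal Y$ by linear systems and one generalized eigenvalue problem.*

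*Proof.* We claim that the $\mathbf g_r\otimes\mathbf c_r$ are independent and that

$$\sum_r\mathbf g_r\otimes(\mathbf c_r\wedge\mathbf y_r)=0\quad\Longrightarrow\quad \mathbf y_r\in\mathbb C\mathbf c_r\text{ for all }r. \tag{4.1}$$

Both are maximal-rank conditions, so one example suffices. Divide the indices into $\lfloor m/2\rfloor$ groups of size at most $K$, and assign disjoint pairs of coordinates of $\mathbb C^m$ to the groups. Within each group, choose pairwise nonproportional $\mathbf g_r$ supported on its pair, and distinct unit vectors $\mathbf c_r$. Independence is immediate, and the groups decouple in (4.1).

Label one group so that $\mathbf c_r=\mathbf e_r$. For distinct $r,s$ in the group, the coefficient of $\mathbf e_r\wedge\mathbf e_s$ is $(\mathbf y_r)_s\mathbf g_r-(\mathbf y_s)_r\mathbf g_s$. For $s$ outside the group, it is $(\mathbf y_r)_s\mathbf g_r$. This proves the claim.

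The first-mode slices of $\mathcal Y$ span $E=\mathrm{span}(\mathbf g_r\otimes\mathbf c_r)$. By (4.1),

$$(E\otimes\mathbb C^K)\cap(\mathbb C^m\otimes\mathrm{Sym}^2\mathbb C^K)=\mathrm{span}(\mathbf g_r\otimes\mathbf c_r\otimes\mathbf c_r).$$

Stack a basis of this intersection into an $mK\times N\times K$ tensor. Its factor matrices are $[\mathbf g_r\otimes\mathbf c_r]_r$, a nonsingular $N\times N$ matrix, and $[\mathbf c_r]_r$. By subsection 1.2, a generalized eigenvalue problem gives the $\mathbf g_r\otimes\mathbf c_r$ up to order and scaling. A linear system then gives the $\mathbf a_r$. □

---

**Algorithm 1.** Padded SGSD-CP for $\mathcal X\in\mathbb C^{n\times n\times K}$.

1. Find an SGSD of order $R$, and set $\alpha=\lfloor R/2\rfloor$.
2. Let $\mathbf V'$ be a basis matrix of $\{\mathbf z_{\alpha+2},\dots,\mathbf z_R\}^\circ$. Apply Lemma 4.1 to the slices $\mathbf X_k\mathbf V'$ to obtain a list of pairs $(\mathbf a_r,\mathbf c_r)$.
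3. Let $\mathbf U'$ be a basis matrix of $\{\mathbf q_1,\dots,\mathbf q_{\alpha-1}\}^\circ$. Apply Lemma 4.1 to the slices $\mathbf X_k^T\mathbf U'$ to obtain a list of pairs $(\mathbf b_s,\mathbf c_s)$.
4. Delete from the second list each pair whose $\mathbf c_s$ is proportional to a $\mathbf c_r$ of the first list.
5. Solve $\mathcal X=\sum_r\mathbf a_r\circ\mathbf y_r\circ\mathbf c_r+\sum_s\mathbf x_s\circ\mathbf b_s\circ\mathbf c_s$ for the vectors $\mathbf y_r,\mathbf x_s$.

---

**Theorem 4.2.** *Let $n\le R\le2n-4$ and $R<K\lfloor(2n-R)/2\rfloor$. For generic factor matrices, Algorithm 1 returns the $R$ terms of $\mathcal X$, whichever SGSD is used in step 1.*

*Proof.* The cut $\alpha=\lfloor R/2\rfloor$ has $v=\lfloor t/2\rfloor\ge2$ and $u=\lceil t/2\rceil$. By Theorem 3.1, the SGSD separates there with some index set $S$.

Since $R=2p+t<Kv$, both $m=v$ and $m=u$ satisfy $2p<(K-2)m$. As $m\ge2$, this gives

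$$p+m\le(m-1)(K-1),\qquad p+m+1\le K\left\lfloor\frac{m+1}2\right\rfloor. \tag{4.2}$$

By (1.4), both $\mathbf q_1,\dots,\mathbf q_\alpha$ and $\mathbf z_{\alpha+1},\dots,\mathbf z_R$ are independent. Hence $\mathbf V'$ has $v+1$ columns and $\mathbf U'$ has $u+1$ columns.

By (1.3), $\mathrm{Col}(\mathbf V')$ forms a zero block with any $(u-1)$-dimensional subspace of $\{\mathbf q_1,\dots,\mathbf q_{\alpha+1}\}^\circ$. Lemma 3.3 and the first inequality in (4.2) show that this block is standard, with index set $S_1=S\cup\{r_1\}$. The tensor in step 2 is therefore

$$\sum_{r\in S_1}\mathbf a_r\circ(\mathbf V'^T\mathbf b_r)\circ\mathbf c_r.$$

It has $p+v+1\le n$ terms. Its second-mode vectors are generic, because $\mathrm{Col}(\mathbf V')$ depends only on the $\mathbf b_s$ with $s\notin S_1$ and there are finitely many choices of $S_1$. The second inequality in (4.2) allows us to apply Lemma 4.1.

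In the same way, step 3 finds the pairs indexed by the complement of $S$ and by one element of $S$. After step 4, the second list is indexed by the complement of $S_1$.

The true terms give a solution in step 5. To see that it is unique, extend $(\mathbf a_r)_{r\in S_1}$ and $(\mathbf b_s)_{s\notin S_1}$ to bases of $\mathbb C^n$, and expand the homogeneous system in them. The coefficient of $\mathbf a_r\circ\mathbf b_s$ has the form $y_{rs}\mathbf c_r+x_{sr}\mathbf c_s$, so both scalars vanish. Every remaining unknown appears alone, multiplied by a nonzero column of $\mathbf C$, and vanishes too. □

## 5. Limits of the SGSD approach

An SGSD contains a chain of zero blocks, so Theorem 2.3(ii) does not by itself show that separation fails. The next proposition counts dimensions for a suitable part of the chain.

**Proposition 5.1.** *Let $I=J=n$ and $K\ge3$, and put*

$$d=\left\lfloor\frac p{K-2}\right\rfloor+1,\qquad \ell=t-2d,\qquad N=d^2+2d\ell+\binom\ell2.$$

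*If $\ell\ge0$ and $2p(d+\ell)>(K-2)N$, then for generic factor matrices there is an SGSD of order $R$ that separates at no cut.*

*Proof.* Consider flags $U_d\subset\dots\subset U_{d+\ell}$ and $V_d\subset\dots\subset V_{d+\ell}$ in $\mathbb C^n$, indexed by dimension. Each flag depends on

$$(d+\ell)(n-d-\ell)+d\ell+\binom\ell2=p(d+\ell)+N$$

parameters. Requiring every $(U_u,V_{t-u})$ to be a zero block imposes $KN$ equations, since $\sum_uU_u\otimes V_{t-u}$ has dimension $N$. Nested standard blocks give a solution. By the hypothesis, there are infinitely many solutions.

If $m>d$, then $p+m\le(m-1)(K-1)$. Lemma 3.3 therefore shows that if one block of such a chain is standard, all are. Only finitely many chains have this property. Choose one with no standard block.

We now extend the chain. Suppose its end block $(U,V)$ has $2\le v\le d$. The tensor defines a linear map $\mathbb C^n/U\to\mathbb C^{v\times K}$, whose domain has dimension

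$$p+v\ge(v-1)(K-1)+1.$$

Matrices of rank at most one form a cone of codimension $(v-1)(K-1)$. Hence some $\mathbf x\notin U$ has an image of rank at most one. Add $\mathbf x$ to $U$, and replace $V$ by a hyperplane annihilating that image.

Repeating this at both ends gives zero blocks $(U_u,V_{t-u})$ for $1\le u\le t-1$. None is standard. Indeed, the larger dimension of an added block exceeds $d$, so Lemma 3.3 would carry standardness back to the original chain.

Finally, choose orthonormal bases $\mathbf q_1,\dots,\mathbf q_n$ and $\mathbf z_{p+1},\dots,\mathbf z_R$ of $\mathbb C^n$ with

$$\mathrm{span}(\mathbf q_1,\dots,\mathbf q_{n-u})=U_u^\circ,\qquad \mathrm{span}(\mathbf z_{p+v+1},\dots,\mathbf z_R)=V_v^\circ.$$

Pad them with zeros. Use $\mathbf e_{n+1},\dots,\mathbf e_R$ as the last $p$ columns of $\mathbf Q$ and the first $p$ columns of $\mathbf Z$.

Entry $(i,j)$ of $\mathbf Q^H\widehat{\mathbf X}_k\mathbf Z^*$ vanishes if $i>n$ or $j\le p$. If $n\ge i>j>p$, it vanishes because $\mathbf q_i^*\in U_{n-i+1}$ and $\mathbf z_j^*\in V_{j-p}$, and these dimensions add up to at most $t$. This is an SGSD, and it separates at no cut. □

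**Corollary 5.2.** *Assume generic factor matrices.*

*(i) Let $I=J=K=n\ge7$ and $n\le R\le2n-2$. Every SGSD of order $R$ separates at some cut if and only if $R\le2n-4$.*

*(ii) Fix $K\ge3$, and let $I=J=n\to\infty$ with $R/n\to\rho$. For large $n$, every SGSD separates at $\lfloor R/2\rfloor$ if*

$$\rho<1+\frac{K-2}{K+2},$$

*whereas some SGSD separates at no cut if*

$$1+\frac{K-2}{K+\sqrt2}<\rho<1+\frac{K-2}K.$$

*Proof.* For (i), condition (1.1) holds when $R\le2n-4$. For $R=2n-3$ we have $d=\ell=1$ and $N=3$, and the hypothesis of Proposition 5.1 becomes $n>6$. For $R=2n-2$, Theorem 2.3(ii) gives a nonstandard $1\times1$ block. The final construction in the preceding proof turns it into an SGSD.

The first statement of (ii) follows from Theorem 3.1. For the second, $p=(K-2)d+O(1)$ and $n=Kd+\ell+O(1)$, so

$$2p(d+\ell)-(K-2)N=(K-2)\left(d^2-\frac{\ell^2}2\right)+O(n).$$

The stated interval is equivalent to $0<\lim\ell/d<\sqrt2$. Proposition 5.1 therefore applies for large $n$. □

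Thus the constant $2K/(K+2)$ cannot be raised beyond $1+(K-2)/(K+\sqrt2)$. The ratio of the two is

$$1+\frac{(2-\sqrt2)(K-2)}{2K(K+\sqrt2)}<1.03.$$

## 6. CPD with a partial Hermitian symmetry

Suppose that $\mathbf X_k=\mathbf AD_k(\mathbf C)\mathbf A^H$, with $\mathbf A\in\mathbb C^{n\times R}$. As in [17, section 8], append the slices $\mathbf X_k^H$. The resulting $n\times n\times2K$ tensor has factor matrices $\mathbf A$, $\mathbf A^*$ and $[\mathbf C^T,\mathbf C^H]^T$.

**Corollary 6.1.** *Let $n\le R\le2n-4$ and $R<2K\lfloor(2n-R)/2\rfloor$. For Lebesgue almost all complex $(\mathbf A,\mathbf C)$, Algorithm 1 applied to the enlarged tensor returns its $R$ terms.*

*Proof.* The exceptions to Theorem 4.2 with $2K$ slices lie in the zero set of a nonzero polynomial $F(\mathbf A,\mathbf B,\mathbf C,\mathbf C')$, where $\mathbf C,\mathbf C'$ are the two halves of the third factor matrix. An invertible linear substitution turns $F(\mathbf A,\mathbf A^*,\mathbf C,\mathbf C^*)$ into a nonzero polynomial in the real and imaginary parts of $\mathbf A$ and $\mathbf C$. Its real zero set has measure zero. □

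For example, two such slices suffice for every even $R$ with $n\le R<4n/3$ and $R\le2n-4$.

## 7. Conclusion

Full column rank is not necessary for the SGSD approach. For generic factor matrices in the range (1.1), every SGSD of the padded tensor separates the rank-1 terms, and this separation is stable under noise. If in addition the slices are $n\times n$ and $R\le2n-4$, one SGSD gives the whole CPD. The range of guaranteed separation is exact for cubic tensors with $n\ge7$.

We have not decided the borderline case $R=Ku$ of Theorem 2.3, nor closed the gap between the two constants in Corollary 5.2(ii). Our results concern global minimizers of (1.2), and we have not shown that the extended QZ iteration, or any other iteration, finds one.
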